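# An Anchored Audit Strategy for Defending Finite Communicating Markov Plants From Arbitrary False Data Injection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine what a defender can guarantee when an attacker writes every measurement that it receives. The plant is a known, finite, communicating Markov decision process with an unknown initial state. The meter reads the whole state, and the attacker may falsify it by any causal rule but sees the defender's actions only through the state. We present the anchored audit strategy (AAS), which can be added to any controller. Unless it raises an alarm, AAS overrides the controller on a vanishing fraction of rounds and forces an explicit signature of the trajectory to be reported correctly on almost all rounds. No condition on the mixing rate is needed. A perfectly undetectable attack erases everything except the signature, and this gives the exact long-run reward that can be secured without an alarm. For almost every plant with at least two actions, it equals the optimum with a trusted meter. If there are $k$ actions and every class of equivalent states is entered with probability at least $p$ per round, the number of forged or overridden rounds among the first $T$ is $O(T^{1-\theta})$. For even $k$ with $130\le k\le 1/p$, the best uniform exponent $\theta$ has order $p/\ln k$. Finally, we show that the guarantee can fail if the meter omits one bit of the state.**

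***Index Terms*—False data injection, intrusion detection, Markov games, dynamic watermarking, bisimulation.**

## I. Introduction

A voltage regulator knows the grid only through its meters. An attacker who controls a meter can therefore turn the regulator against the grid, and can also supply the data on which the intrusion detector relies. Timing constraints in substations often make cryptographic protection difficult [5].

Law *et al.* [8] modeled this conflict as a Markov game. Hao *et al.* [5] argued that a real attacker is unknown, changes its behavior, and need not play an equilibrium. Their adaptive Markov strategy (AMS), which builds on [4], tests the attacker's behavior over growing periods and responds to it. Their model has two restrictions. The attacker replaces a voltage by an affine function of it, with a gain taken from a finite list. The defender observes the true state of the game and the attacker's past actions, although the attack consists of falsifying observations. The question behind that work thus remains: what can be guaranteed against *every* falsification rule, using only the falsified data?

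The closest answers come from watermarking, in which the defender adds private randomness to its actions and looks for the response in the reports. Mo and Sinopoli [10] introduced it against replay attacks. Satchidanandan and Kumar [15] proved, for several classes of linear systems, that an arbitrary attack which passes their tests adds distortion of zero power. Finite-sample tests [6] and a notion of securable subspace [16] are also available for linear systems. For finite Markov decision processes (MDPs), Tang *et al.* [17] give a watermarking detector with bounds on false alarms and detection delay. Covert attacks on the actuator of an MDP, whose state is observed correctly, are studied in [14] and [18], and the latter obtains a square-root law. To our knowledge, no published result determines what an arbitrary undetected sensor attack can do to a general finite plant under feedback.

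We answer this question for known finite communicating plants whose meter reads the whole state.

1. A strategy called AAS authenticates a *signature* of the trajectory, under any controller and with no assumption on how quickly the plant forgets its past (Theorem 1). The signature is found by partition refinement.
2. When the initial state is unknown, the best reward that can be secured is the value of a control problem in which only the signature is observed (Theorem 2). For almost every plant, nothing is lost relative to a trusted meter (Corollary 1).
3. Under a one-step mixing condition, the undetected damage is $O(T^{1-\theta})$. We find the best uniform $\theta$ up to a constant factor in the range stated in the abstract (Theorems 1 and 3). It can be arbitrarily small, so there is no general square-root law.
4. If one bit of the state is not metered, a quantity can be authenticated under open-loop play and yet be forged persistently under feedback (Theorem 4).

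Feedback is the main difficulty. When the true state reveals more about the defender's actions than the reported state would, the attacker has spare information with which to lie. The controller's reactions to those lies can make this advantage grow exponentially. Our remedy is a maximum principle: *the advantage is zero whenever the attacker reports a most informative state*. AAS starts its audits at those moments.

Section II gives the model. Section III presents AAS and its properties. Section IV analyzes two systems that show the limits of any defense, and Section V concludes.

## II. Problem Formulation

### A. Threat Model

A *plant* has a finite state set $S$ with $|S|=d$, a finite action set $A$ with $|A|=k\ge2$, transition probabilities $P(s'\mid s,a)$, and a reward $r(s,a)\in[0,1]$. For example, $s$ may list quantized voltages, and $1-r$ may be the fraction of load shed. Both players know the plant. Put

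$$w(s,s')=\frac1k\sum_{a}P(s'\mid s,a).$$

This is the transition matrix under *uniform play*, that is, independent uniformly random actions. The plant is *communicating* if $w$ is irreducible. Zero probabilities and periodicity are allowed.

In round $t=0,1,\dots$, the attacker sees the state $s_t$ and sends a report $z_t\in S$. The defender sees $z_t$ and chooses $a_t$. Then $s_{t+1}$ is drawn from $P(\cdot\mid s_t,a_t)$. The defender observes neither the true states nor the rewards.

*1) Attack:* An attack has a random seed $\omega$, independent of the plant noise and of the defender's coins. The initial state is a function of $\omega$, and

$$z_t=f_t(\omega,s_0,\dots,s_t)$$

for arbitrary measurable maps $f_t$. This includes gain attacks, replay, switching at any speed, and coordinated attacks on several meters. If part of an action is visible to the attacker, we record that part in the next state. An attack is *truthful* if $z_t=s_t$ for all $t$.

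*2) Defense:* The defender may raise an alarm at any time, for instance to switch to the backup meter of [5]. We count only what happens before the alarm, so in the analysis the alarm is a flag and play continues. A defender is *$\alpha$-valid* if, under every truthful attack, it ever raises the alarm with probability at most $\alpha$. Throughout, $0<\alpha<1$.

### B. The Markov Game

Let $R_T=\sum_{t<T}r(s_t,a_t)$. A defender *secures* $v$ if under every attack, almost surely,

$$\text{the alarm is raised}\qquad\text{or}\qquad\liminf_{T\to\infty}R_T/T\ge v .$$

We seek the largest $v$ secured by an $\alpha$-valid defender. The answer uses two definitions.

**Definition 1:** The *label* of a transition with $w(s,s')>0$ is the distribution $\ell(s,s')$ on $A$ determined by

$$P(s'\mid s,a)=k\,w(s,s')\,\ell(s,s')(a).\tag{1}$$

If $w(s,s')=0$, we take the uniform distribution, and (1) still holds.

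Under uniform play, given $\omega$ and the whole state path, the actions are independent and $a_t$ has law $\ell(s_t,s_{t+1})$. The label is thus what a transition reveals about the action, in the sense of Blackwell [1].

**Definition 2:** Let $\sim_0$ be the equivalence relation on $S$ with one class. Given $\sim_i$, with classes $[s]_i$, put

$$\sigma_i(s,s')=\big(\ell(s,s'),[s']_i\big).$$

Let $q_{i+1}(s)$ be the law of $\sigma_i(s,s')$ when $s'$ has law $w(s,\cdot)$. Set $s\sim_{i+1}z$ if $q_{i+1}(s)=q_{i+1}(z)$. The *class* of $s$ is $[s]=[s]_d$, and the *signature* is $\sigma=\sigma_d$. Round $t\ge1$ is *forged* if

$$\sigma(z_{t-1},z_t)\ne\sigma(s_{t-1},s_t).$$

By induction, each relation refines the preceding one. Once two consecutive relations agree, all later ones do, so $\sim_{d+1}$ equals $\sim_d$. Hence, for each signature value $\gamma$,

$$Q_s(\gamma):=\sum_{s':\,\sigma(s,s')=\gamma}w(s,s')\quad\text{depends on $s$ only through }[s].\tag{2}$$

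The classes are those of probabilistic bisimulation [7] for the chain $w$ with labels $\ell$. They do not depend on the reward.

For the rate bounds only, we call a plant *$p$-mixing* if $P(C\mid s,a)\ge p>0$ for every class $C$, state $s$ and action $a$.

## III. Anchored Protection

Hao *et al.* asked for rationality and convergence. When the data are falsified, we ask for the following two properties.

**Authentication** - Unless the alarm is raised, almost all rounds carry the true signature, and the operator's controller is followed on almost all rounds.

**Optimality** - With a suitable controller, the strategy secures as much as any valid defender can.

Several ingredients of our construction come from economics. Rahman [12] checks a monitor by means of secret random actions. Renault *et al.* [13] study misreports of an uncontrolled Markov chain that preserve its law. We use the quadratic score of Brier [2], and scoring forecasts of later forecasts appears in [3]. The new step is the anchor, which carries these ideas over to a plant controlled through the false reports.

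### A. AAS: Anchored Audit Strategy

For a distribution $q$ on a finite set and an outcome $x$, let $\mathrm{Br}(q,x)=\|q-\mathbf 1_x\|_2^2\in[0,2]$. If $x$ has law $q^\circ$, then

$$\mathbb E\,\mathrm{Br}(q,x)-\mathbb E\,\mathrm{Br}(q^\circ,x)=\|q-q^\circ\|_2^2.\tag{3}$$

Fix $\kappa\in(0,1]$ that is at most the squared distance between any two distinct labels, and between any two distinct values of $q_i$, for each $1\le i\le d$.

**Definition 3:** Let $n\ge1$ and $N=n+d$. For a record $(z_0,a_0,\dots,a_{N-1},z_N)$, put

$$L^{(0)}=\sum_{t=1}^{N}\mathrm{Br}\big(\ell(z_{t-1},z_t),a_{t-1}\big),\qquad 
L^{(i)}=\sum_{t=1}^{N-i}\mathrm{Br}\big(q_i(z_t),\sigma_{i-1}(z_t,z_{t+1})\big)$$

for $1\le i\le d$. The *audit loss* is

$$L_n=\frac1\kappa\sum_{i=0}^d\Big(\frac3\kappa\Big)^{d-i}L^{(i)}.$$

Let $J_n(s)$ be its mean under uniform play and truthful reports from $s$, and let $J_n^*=\min_sJ_n(s)$. The *anchor* $U_n$ is the class of a minimizing state.

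We have $0\le L_n\le C_0n$, where $C_0$ depends only on the plant. The loss is a function of the actions and the signatures. By (1) and (2), their joint law under truthful uniform play depends only on the initial class. Thus $J_n=J_n^*$ on all of $U_n$.

Time is divided into consecutive periods of lengths $2,4,8,\dots$. Table I gives the parameters. In it, $\nu>0$ is the least probability, over all states and classes, that uniform play from the state enters the class within $d$ steps. Round $t$ is *stale* if round $t-n$ is in the same period and none of $z_{t-n+1},\dots,z_t$ lies in $U_n$.

**TABLE I. Parameters of a Period of Length $T$**

| Symbol | Meaning | Value |
|---|---|---|
| $n$ | window length | $\lceil \ln T/(8\ln k)\rceil$ |
| $\eta$ | audit probability | $T^{-1/8}$ |
| $\Lambda$ | confidence parameter | $\ln(3T^2/\alpha)$ |
| $D$ | deviation scale | $\sqrt{T\Lambda}$ |
| $Y_{\max}$ | limit on excess loss | $C_0nD$ |
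| $K_{\max}$ | limit on stale rounds | $d\lceil(2T/n+8\Lambda)/\nu\rceil$ |
| $K_{\max}$ | limit used for a $p$-mixing plant | $Te^{-pn}+nD$ |

A *controller* is any rule, possibly randomized, that proposes an action from the defender's history.

**Algorithm 1** Description of AAS

At the start of each period, set $Y=K=0$. In each round $t$, after reading $z_t$:

1. If an audit started at round $t-N$, end it and add $L_n(z_{t-N},a_{t-N},\dots,z_t)-J_n^*$ to $Y$.
2. If $t$ is stale, add one to $K$.
3. If $Y>Y_{\max}$ or $K>K_{\max}$, raise the alarm.
4. Call $t$ an *opportunity* if $z_t\in U_n$, no audit is running, and round $t+N$ lies in this period. At an opportunity, start an audit with probability $\eta$.
5. If an audit is running or $t$ is stale, *override* the controller with a uniformly random action. Otherwise follow the controller.

### B. Properties of the AAS

**Lemma 1:** Under uniform play and any attack with $s_0=s$, the audit loss of the reports satisfies

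$$\mathbb E L_n\ \ge\ J_n(s)+\mathbb E\,\#\{1\le t\le n:\ t\text{ is forged}\}.$$

The initial report $z_0$ need not be correct.

*Proof:* Let $L^{(i)}_\circ$ denote $L^{(i)}$ evaluated on the true states. Let $e_i$ be the expected number of rounds $1\le t\le N-i$ with $\sigma_i(z_{t-1},z_t)\ne\sigma_i(s_{t-1},s_t)$, and put $e_{-1}=0$. We claim that

$$\mathbb E\big[L^{(i)}-L^{(i)}_\circ\big]\ge\kappa e_i-3e_{i-1},\qquad 0\le i\le d.\tag{4}$$

For $i=0$, condition on $\omega$ and the true path. The reports are then fixed, and each action has the true label as its law. So (4) follows from (3).

For $i\ge1$, replace each outcome $\sigma_{i-1}(z_t,z_{t+1})$ in $L^{(i)}$ by $\sigma_{i-1}(s_t,s_{t+1})$. This changes the expectation by at most $2e_{i-1}$. Given $\omega,s_0,\dots,s_t$, the report $z_t$ is fixed and the new outcome has law $q_i(s_t)$. By (3), the left side of (4) is at least

$$\kappa\,\mathbb E\,\#\{1\le t\le N-i:\ z_t\not\sim_i s_t\}-2e_{i-1}.$$

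An error in $\sigma_i$ is an error in the label or in the $\sim_i$-class. Label errors in this range are counted by $e_{i-1}$. The expected count above is therefore at least $e_i-e_{i-1}$, which proves (4).

Summing (4) with the weights of Definition 3 gives a telescoping sum equal to $e_d$. This is the expected number of forged rounds among $1,\dots,n$. ■

We use the maximal Azuma–Hoeffding inequality in the following form. Let $(\mathcal F_i)$ be a filtration, and let $X_1,\dots,X_T$ lie in an interval of length $B$, with $X_i$ measurable with respect to $\mathcal F_{i+m}$. With probability at least $1-me^{-\Lambda}$,

$$\sum_{i\le j}\big(X_i-\mathbb E[X_i\mid\mathcal F_i]\big)\le mB\sqrt{T\Lambda}\quad\text{for all }j\le T.\tag{5}$$

The case $m>1$ follows from the case $m=1$ by splitting the indices modulo $m$.

Call a round *bad* if it is forged or overridden, or if it is round $0$.

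**Theorem 1:** For every communicating plant and every controller, AAS is $\alpha$-valid. Under every attack, the following hold.

(a) With probability at least $1-\alpha$, for every $T\ge2$ with no alarm in the first $T$ rounds, at most $CT/\ln T$ of these rounds are bad. The constant $C$ does not depend on the attack or the controller.

(b) Almost surely, either the alarm is raised or the number of bad rounds among the first $T$ is $O(T/\ln T)$.

If the plant is also $p$-mixing, both statements hold with $T^{1-p/(12\ln k)}$ in place of $T/\ln T$.

*Proof:* Fix a period and let $T$ be its length. Let $\tau_1<\tau_2<\cdots$ be its opportunities. Let $\mathcal F_i$ contain $\omega$ and the entire history up to $\tau_i$, just before the audit coin is tossed. Let $X_i$ be the amount added to $Y$ by an audit started at $\tau_i$, or zero if none is started. If fewer than $i$ opportunities occur, let $\mathcal F_i$ contain $\omega$ and the history to the end of the period, and set all variables with index $i$ to zero. No opportunity occurs while an audit is running, so $X_i$ is $\mathcal F_{i+1}$-measurable. It lies in an interval of length $C_0n$.

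*Step 1: False alarms.* Suppose that the attack is truthful. Then $s_{\tau_i}\in U_n$, so $\mathbb E[X_i\mid\mathcal F_i]=0$. By (5), $Y$ exceeds $Y_{\max}$ with probability at most $e^{-\Lambda}$.

Every maximal run of stale rounds is preceded by $n$ nonstale rounds of the period, so there are at most $T/n$ runs. Cut each run into pieces of $d$ rounds, the last possibly shorter. Play is uniform during a run, so each piece ends its run with conditional probability at least $\nu$. Put $m=K_{\max}/d$. If $K>K_{\max}$, then at most $T/n\le m\nu/2$ of the first $m$ pieces end a run. By the Chernoff bound, this has probability at most $e^{-m\nu/8}\le e^{-\Lambda}$.

In a $p$-mixing plant, round $t$ is stale with probability at most $(1-p)^n$, given the history up to $t-n$. By (5), the second value of $K_{\max}$ is exceeded with probability at most $ne^{-\Lambda}$.

Since $(n+2)e^{-\Lambda}\le\alpha/T$, summing over the periods proves validity.

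*Step 2: Audits bound the probability of forgery.* Now let the attack be arbitrary. Let $\varphi_i$ be the probability, given $\mathcal F_i$ and given that an audit starts at $\tau_i$, that one of the rounds $\tau_i+1,\dots,\tau_i+n$ is forged. Given $\mathcal F_i$, the continuation is an attack with initial state $s_{\tau_i}$. That state may differ from the report, but $J_n(s_{\tau_i})\ge J_n^*$ by the choice of the anchor. Lemma 1 therefore gives

$$\mathbb E[X_i\mid\mathcal F_i]\ \ge\ \eta\big(J_n(s_{\tau_i})-J_n^*+\varphi_i\big)\ \ge\ \eta\varphi_i .$$

Apply (5) to $-X_i$. Outside an event of probability $e^{-\Lambda}$, every opportunity $\tau_j$ reached without an alarm satisfies

$$\sum_{i\le j}\varphi_i\le 1+2Y_{\max}/\eta.\tag{6}$$

*Step 3: Transfer to the closed loop.* Let $I_i$ indicate that one of the rounds $\tau_i+1,\dots,\tau_i+n$ is forged in the actual play. Given $\mathcal F_i$, this event is a fixed set of true state paths of length $n$, because the reports depend only on $\omega$ and the states. Since $P(s'\mid s,a)\le k\,w(s,s')$, any defender gives each path at most $k^n$ times its probability under uniform play. Hence $\mathbb E[I_i\mid\mathcal F_i]\le k^n\varphi_i$.

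The variable $I_i$ is $\mathcal F_{i+n}$-measurable. By (5) and (6), outside a further event of probability $ne^{-\Lambda}$,

$$\sum_{i\le j}I_i\le k^n\big(1+2Y_{\max}/\eta\big)+nD=O(T^{3/4}\ln^2T).\tag{7}$$

Here we used $k^n\le kT^{1/8}$. Also, outside an event of probability $e^{-\Lambda}$, there are at most $\eta T+D$ audits.

*Step 4: Counting.* For each round $t$ of the period, at least one of the following holds:

- $t$ is among the first $n$ or the last $N$ rounds of the period;
- $t$ is stale;
- $t$ is fewer than $N+n$ rounds after the start of an audit;
- there is an opportunity among the rounds $t-n+1,\dots,t$.

Indeed, if the first two fail, one of those $n$ rounds reports $U_n$, and it is an opportunity unless an audit is running. In the last case, a forgery at $t+1$ makes the corresponding $I_i$ equal to one. Each $I_i$ accounts for at most $n$ forgeries. Overridden rounds fall under the second or third case. By (7), the number of bad rounds in the period before an alarm is therefore

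$$O\big(K_{\max}+T^{7/8}\ln T\big).$$

This is $O(T/\ln T)$ in general. In the $p$-mixing case, $e^{-pn}\le T^{-p/(8\ln k)}$ and $p/(12\ln k)<1/8$, so it is $O(T^{1-p/(12\ln k)})$.

The exceptional events of the period have total probability at most $\alpha/T$. Summing over the periods gives (a), and the Borel–Cantelli lemma gives (b). ■

We next find the value. A *signature policy* chooses $a_t$ from $[s_0]$ and $\sigma(s_0,s_1),\dots,\sigma(s_{t-1},s_t)$. Let $V_m(\mu)$ be the largest expected $m$-round reward of a signature policy when $s_0$ has law $\mu$, and put $W_m=\min_\mu V_m(\mu)$.

By the minimax theorem, some mixture of pure signature policies earns at least $W_m$ from every initial state. Playing two such mixtures in succession gives $W_{m+m'}\ge W_m+W_{m'}$. Hence the limit

$$v^*=\lim_{m\to\infty}W_m/m$$

exists.

**Theorem 2:** For every communicating plant and every $\alpha\in(0,1)$, the largest reward secured by an $\alpha$-valid defender is $v^*$. More precisely:

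(a) AAS with a suitable controller secures $v^*$.

(b) There is one attack with the following properties against every defender. The defender's history has the same law as under a fixed truthful attack, and $\liminf_T\mathbb E R_T/T\le v^*$.

*Proof:* (a) Cut the period of length $2^j$ into blocks of length $m=\lceil\sqrt j\rceil$, and act arbitrarily in any remainder. At the start of a block, the controller draws a pure signature policy $\psi$ from the mixture that guarantees $W_m$. It feeds $\psi$ the reported class and signatures.

Define the *completed reward* of a block as follows. Take the reward earned before its first bad round. Add the conditional expected reward that $\psi$ would earn from that round to the end of the block, if it received the true class and signatures and were never overridden. Before the first bad round, the plant is controlled by $\psi$ with correct inputs. By optional stopping, the completed reward has conditional mean at least $W_m$, given the history before $\psi$ is drawn. It lies in $[0,m]$, and it equals the actual reward if the block has no bad round.

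Apply (5) and the Borel–Cantelli lemma to the completed rewards. Almost surely, for all large $j$, every initial segment of period $j$ with $t$ rounds earns at least

$$tW_m/m-m\cdot\#\{\text{bad rounds in the period}\}-o(2^j).\tag{8}$$

If there is no alarm, Theorem 1 bounds the middle term by $O(2^j/\sqrt j)$. Since $W_m/m\to v^*$, part (a) follows.

(b) Let $\mu^*$ be a limit point of minimizers of $V_m$ as $m\to\infty$. Since $|V_m(\mu)-V_m(\mu')|\le m\|\mu-\mu'\|_1$, we have $\liminf_mV_m(\mu^*)/m=v^*$.

The attacker draws $s_0$ from $\mu^*$ and reports a fixed representative of $[s_0]$. Suppose that $[z_t]=[s_t]$ and that the next true signature is $\gamma$. The attacker reports $z'$ with probability

$$\mathbf 1\{\sigma(z_t,z')=\gamma\}\;w(z_t,z')/Q_{z_t}(\gamma).$$

By (2), this is well defined. It keeps $[z_{t+1}]=[s_{t+1}]$.

Fix $z'$ with $w(z_t,z')>0$, and put $\gamma=\sigma(z_t,z')$. Given the entire past and $a_t=a$, the true signature equals $\gamma$ with probability $k\,\ell(z_t,z')(a)\,Q_{s_t}(\gamma)$. By (2) and (1), the next report is $z'$ with probability

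$$k\,\ell(z_t,z')(a)\,w(z_t,z')=P(z'\mid z_t,a).$$

Thus the defender's history has the truthful law, started from the law of $z_0$. The reports are generated from $[s_0]$, the signatures and independent randomness. Every defender therefore acts as a randomized signature policy, and $\mathbb ER_T\le V_T(\mu^*)$. This proves (b).

Finally, suppose that an $\alpha$-valid defender secures $v>v^*$. Modify it so that, after an alarm, it follows the controller of (a) without overrides. The attack in (b) forges no round, so (8) shows that $\liminf R_T/T\ge v^*$ after an alarm. With probability at least $1-\alpha$ there is no alarm, and then $\liminf R_T/T\ge v$. Hence $\mathbb E\liminf R_T/T>v^*$. By Fatou's lemma, this contradicts (b). ■

### C. Discussion on Convergence Time and Computation

Let $g^*$ be the optimal long-run average reward with a trusted meter. In a finite communicating MDP, $g^*$ does not depend on the initial state, and there is a function $h$ satisfying [11, Ch. 8–9]

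$$g^*+h(s)=\max_a\Big[r(s,a)+\sum_{s'}P(s'\mid s,a)h(s')\Big].\tag{9}$$

**Corollary 1:** Suppose that the plant is communicating and that $r(s,a)$ depends on $s$ only through $[s]$. Then $v^*=g^*$. If the plant is also $p$-mixing, AAS with a stationary controller has the following property under every attack. With probability at least $1-2\alpha$,

$$R_T\ge g^*T-C\,T^{1-p/(12\ln k)}$$

for every $T$ with no alarm in the first $T$ rounds. For fixed $S$ and $A$ with $k\ge2$, Lebesgue-almost every $P$ satisfies all these hypotheses, for some $p>0$ and for every reward.

*Proof:* By (1) and (2), the probability of entering a class under an action depends only on the current class. The classes thus form a communicating MDP. A solution of (9) for it is also a solution for the plant. Let the controller play a maximizer in (9) for the reported class. In every round that is not bad,

$$r(s_t,a_t)+\mathbb E[h(s_{t+1})\mid s_t,a_t]-h(s_t)=g^*.$$

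In the other rounds, the two sides differ by a bounded amount. Sum over $t$, apply (5) in each period to the values $h(s_{t+1})$, and use Theorem 1. This proves the finite-time bound, and shows without mixing that $g^*$ is secured. Since signature policies earn at most $g^*$, we get $v^*=g^*$.

Almost every $P$ has positive entries. If $d\ge2$, the quantity $\sum_{s'}w(s,s')\|\ell(s,s')\|_2^2$ is a nonconstant rational function of $P(\cdot\mid s,\cdot)$. Indeed, it equals $1/k$ exactly when all actions have the same transition law at $s$. It is also determined by $q_1(s)$. Different states involve disjoint variables, so outside a null set this quantity separates all states. Every class is then a singleton. ■

For rational data, the classes are found in polynomial time by $d$ refinements, and $J_n$ is found by dynamic programming. Under the hypothesis of Corollary 1, the defender only has to solve an ordinary MDP. In general, however, the limit defining $v^*$ cannot be replaced by an algorithm.

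**Proposition 1:** For communicating plants with rational data, no algorithm distinguishes $v^*\ge3/4$ from $v^*\le1/4$.

*Proof:* For a rational probabilistic finite automaton, let $\lambda$ be the supremum of its acceptance probabilities over all words. It is undecidable whether $\lambda\ge3/4$ or $\lambda\le1/4$, given that one of these holds [9].

Add two states, *win* and *lose*, which the letters leave fixed. The reward is one at *win* and zero elsewhere. Add three actions to the letters:

- *Stop* sends accepting states and *win* to *win*, and all other states to *lose*.
- *Reset* goes to the automaton's initial state.
- *Shuffle* goes to *lose* with probability $3/4$, and otherwise to a uniform state.

Record the last action in the state, and retain only the pairs that can result from a transition. *Shuffle* makes this plant communicating. Every possible transition reveals its action, so there is one class, and pure signature policies are fixed action sequences.

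Playing *reset*, then a word, then *stop* forever shows that $v^*\ge\lambda$. From *lose*, any action sequence is at *win* at any given time with probability at most $\max(\lambda,1/4)$, as is seen from its last *reset* or *shuffle*. Thus $\lambda\le v^*\le\max(\lambda,1/4)$. ■

## IV. Analysis of Two Test Systems

### A. A Ladder System With a Complete Meter

Let $k\ge130$ be even, let $0<p\le1/k$, and put $M=k/2-1$. The plant has *levels* $1,\dots,M+1$. Let $G_\rho$ be the law that gives probability $(1-\rho)(1-2p)/M$ to each level $j\le M$, and the remaining probability to the top level $M+1$.

An action is a pair $(c,b)$, consisting of a *setting* $c\in\{1,\dots,M+1\}$ and a bit $b$. At level $x$, its reward is $\mathbf 1\{c=x\}$. The next state has three components:

- a new level, with law $G_\rho$ for $\rho=\frac12\mathbf 1\{x>c\}$;
- the setting $c$;
- an independent *echo*, which equals $b$ with probability $x/(M+1)$ and is blank otherwise.

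The plant is communicating and has $k$ actions. The label of a possible transition is a point mass if the echo is not blank, and is uniform on $\{c\}\times\{0,1\}$ otherwise. Hence $q_1$ separates the levels. States at the same level have the same transition laws, so the classes are exactly the levels. Since $p\le1/k$, the plant is $p$-mixing. Corollary 1 applies with $v^*=1$.

**Theorem 3:** In the ladder system, for all sufficiently large $T$ and every $0.1$-valid defender, there is an attack, possibly truthful, with the following property. With probability at least $1/3$, no alarm is raised in the first $T$ rounds and

$$R_T\le T-T^{1-6p/\ln k}.$$

For these $k$ and $p$, the best exponent $\theta$ valid for all plants in Corollary 1 therefore lies between $p/(12\ln k)$ and $6p/\ln k$. By the proof of the corollary, the same holds for the count of bad rounds in Theorem 1.

*Proof:* Write $x_t$ and $y_t$ for the true and reported levels. Let $\mathcal H_t$ be the defender's history, including its coins, after it has chosen $a_t=(c_t,b_t)$. Put

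$$\pi_t=\Pr(x_t>y_t\mid\mathcal H_t),\qquad \rho_t=\tfrac12\Pr(x_t>c_t\mid\mathcal H_t),\qquad\hat\rho_t=\tfrac12\mathbf 1\{y_t>c_t\}.$$

*The attack.* Let $\delta=\frac1{10}\sqrt{p/T}$. The attacker starts truthfully from a fixed state and maintains $y_t\le x_t$, so that $\rho_t\ge\hat\rho_t$. It reports the setting correctly. It passes on a nonblank echo with probability $y_t/x_t$, and otherwise reports a blank. The reported echo then has the law appropriate to level $y_t$, independently of the true levels.

Given $\mathcal H_t$, the level $x_{t+1}$ has law $G_{\rho_t}$. The attacker converts it to a level with law $G_{\hat\rho_t-\delta}$ by the monotone coupling. Let $F\le\hat F$ be the distribution functions of these two laws. On seeing $x_{t+1}=i$, the attacker draws $\xi$ uniformly from $(F(i-1),F(i)]$. It reports the least $j$ with $\xi\le\hat F(j)$. Then $y_{t+1}\le x_{t+1}$.

The attacker can compute $\rho_t$ in time. In the joint probability of a history, the factors for the defender's choices and the reported echoes do not involve the true levels. By induction, the conditional law of the true levels given $\mathcal H_t$ depends only on the reported levels and the settings. The attacker knows these when it sees $s_{t+1}$.

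Given $\mathcal H_t$, the variable $\xi$ is uniform on $(0,1]$. When $y_{t+1}=j\le M$, we therefore have

$$\pi_{t+1}=\min\Big\{1,\frac{\hat F(j)-F(j)}{\hat F(j)-\hat F(j-1)}\Big\}
=\min\Big\{1,\ j\,\frac{\rho_t-\hat\rho_t+\delta}{1-\hat\rho_t+\delta}\Big\}.\tag{10}$$

Call round $t$ *matched* if $c_t=y_t$. In that case $\hat\rho_t=0$ and $\rho_t=\pi_t/2$, so (10) gives

$$\pi_{t+1}\ge\min\{1,\ (j/2)\max(\pi_t,\delta)\}.\tag{11}$$

Thus a defender who acts optimally on the reports amplifies the probability of a lie.

*Stealth.* The $\chi^2$-divergence of $G_{\hat\rho_t-\delta}$ from $G_{\hat\rho_t}$ is at most $\delta^2(2+1/(2p))\le\delta^2/p$, and it bounds the relative entropy. By the chain rule and Pinsker's inequality, the law of the defender's first $T$ rounds is within total variation distance $0.1$ of the truthful law.

*Damage.* Let $m=\lceil4\ln(1/\delta)/\ln M\rceil$, and divide the first $T$ rounds into slots of $m+1$ rounds. Call a slot *climbing* if all its rounds are matched, its last $m$ reported levels are at most $M$, and at least half of those levels are at least $M/2$.

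In a climbing slot, the factors $j/2$ in (11) have product at least

$$(M/8)^{m/2}\ge M^{m/4}\ge1/\delta,$$

because $M\ge64$. Hence $\pi_t=1$ in some round of the slot. Under the attack, that round earns zero.

Under the truthful meter, the level following a matched round has law $G_0$. So each slot is climbing or contains an unmatched round with conditional probability at least

$$\tfrac12(1-2p)^m\ge\tfrac12e^{-2.2pm}=\Omega\big(T^{-5.5p/\ln k}\big).$$

Here we used $\ln M\ge0.8\ln k$. There are $\Omega(T/\ln T)$ slots. Put $Z=T^{1-6p/\ln k}$. By the Chernoff bound, at least $2Z$ slots are of these two kinds with probability $1-o(1)$, uniformly over defenders.

Let $E_1$ be the event of no alarm and at least $Z$ unmatched rounds in the first $T$ rounds. Let $E_2$ be the event of no alarm and at least $Z$ climbing slots in those rounds. For large $T$, their union has truthful probability at least $0.8$. If $E_1$ has truthful probability at least $1/3$, the truthful attack proves the theorem, because unmatched rounds then earn zero. Otherwise, $E_2$ has probability at least $0.8-1/3-0.1>1/3$ under our attack. ■

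### B. The Ladder System With One Unmetered Bit

In the ladder system, a report of the top level is always true, and it removes the attacker's advantage. A hidden bit can carry that advantage past the top level.

Take $M=64$, $p=10^{-3}$ and $\varepsilon=10^{-5}$. Add a bit $\chi_t$ to the state, with $\chi_0$ a fair coin. The next level now has law $G_\rho$ with

$$\rho=\tfrac12\mathbf 1\{x_t>c_t\}+\varepsilon\chi_t .$$

Independently, $\chi_{t+1}=1$ with probability $(\chi_t+x_t/65)/3$. The rewards and the labels are unchanged, and $q_1$ still identifies the level. If the meter shows $\chi_t$, Corollary 1 gives $v^*=1$.

Suppose instead that neither player sees $\chi_t$. Attacks, validity and security are defined as before, with meter readings in place of states. A truthful meter still allows a reward of one in every round.

**Theorem 4:** In the system with the unmetered bit, the following hold for every $\alpha\in(0,1)$.

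(a) An $\alpha$-valid defender that plays uniformly can ensure, under every attack and almost surely, that either the alarm is raised or the rounds with $y_t\ne x_t$ have density zero.

(b) No $\alpha$-valid defender secures $0.95$.

*Proof:* (a) Let $\hat\ell_{t+1}$ be the label determined by the reported setting and echo, and let $\kappa$ be as in Section III-A. Charge round $t$ the loss

$$(2/\kappa)\,\mathrm{Br}(\hat\ell_{t+1},a_t)+\mathrm{Br}(q_1(y_t),\hat\ell_{t+1}).$$

Under uniform play, the true states form an irreducible finite chain whose transitions do not depend on the attack. The same loss evaluated on the true readings therefore sums to $JT+o(T)$ almost surely, for a constant $J$. Choose a deterministic $e_T=o(T)$ such that this sum stays below $JT+e_T$ for all $T$ with probability at least $1-\alpha$, from every initial state. Raise the alarm when the reported sum exceeds that bound.

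Repeat the cases $i=0,1$ in the proof of Lemma 1, using the strong law for bounded martingale differences in place of expectations. Up to $o(T)$, the excess in the first term is at least twice the number of wrong labels. The excess in the second is at least $\kappa$ times the number of wrong levels, minus twice the number of wrong labels. Without an alarm the total excess is at most $o(T)$, which proves (a).

(b) Let $\beta_t$ be the posterior probability of $\chi_t=1$ computed from the true readings. Let $\hat\beta_t$ be the same function of the reports. Use the attack of Theorem 3 with $\delta=0$, $x_0=2$, $y_0=1$, and

$$\rho_t=\mathbb E\big[\tfrac12\mathbf 1\{x_t>c_t\}+\varepsilon\beta_t\mid\mathcal H_t\big],\qquad\hat\rho_t=\tfrac12\mathbf 1\{y_t>c_t\}+\varepsilon\hat\beta_t.$$

The factorization used there again shows that the attacker can compute $\rho_t$. The defender's history has exactly the truthful law started at level one.

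We show by induction that $y_t\le x_t$ and $\hat\beta_t\le\beta_t$. These inequalities give $\rho_t\ge\hat\rho_t$, and so $y_{t+1}\le x_{t+1}$. Bayes' rule gives

$$\beta_{t+1}=\frac13\Big(g(\beta_t,R)+\frac{x_t}{65}\Big),\qquad g(\beta,R)=\frac{R\beta}{1-\beta+R\beta}.$$

Here $R$ is the likelihood ratio of the new level under $\chi_t=1$ and $\chi_t=0$. Given $x_t$ and $c_t$, it takes one value above one at the top level and one value below one elsewhere. Always $|R-1|\le\varepsilon/(2p)=1/200$. In this range, $g$ increases in $R$, $\partial g/\partial\beta\ge1/2$, and $|g(\beta,R)-\beta|\le1/700$.

If $x_t=y_t$, the true likelihood ratio is at least the reported one, and the first two facts apply. If $x_t>y_t$, the third fact applies, and $1/65-2/700\ge1/130$. In both cases,

$$\beta_{t+1}-\hat\beta_{t+1}\ge\frac1{400}\big(\beta_t-\hat\beta_t+\mathbf 1\{x_t>y_t\}\big).\tag{12}$$

This completes the induction.

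Put $\Delta_t=\mathbb E[\beta_t-\hat\beta_t\mid\mathcal H_t]$. Given $\mathcal H_t$ and any history of true levels, each next level has probability at least $p$. The report $y_{t+1}$ is drawn from $x_{t+1}$ by a kernel determined by $\mathcal H_t$. Conditioning on the next report therefore multiplies the probability of each history of true levels by at least $p$. By (12),

$$\Delta_{t+1}\ge p(\Delta_t+\pi_t)/400.$$

Let $\Psi_t=\ln\max(\pi_t,\varepsilon\Delta_t)$. Then $\Psi_0=0$ and $\Psi_t\le0$. Since $\varepsilon p/400>e^{-25}$, we always have $\Psi_{t+1}\ge\Psi_t-25$.

In a matched round, $\rho_t-\hat\rho_t=\pi_t/2+\varepsilon\Delta_t\ge e^{\Psi_t}/2$. If also $y_{t+1}\le64$, then (10) gives $\pi_{t+1}\ge\min\{1,y_{t+1}e^{\Psi_t}/2\}$. Set $\zeta_t=\ln(y_{t+1}/2)$ in this case, and $\zeta_t=-25$ otherwise. Since $\zeta_t<4$,

$$\Psi_{t+1}-\Psi_t\ge\zeta_t-4\cdot\mathbf 1\{\pi_{t+1}=1\}.\tag{13}$$

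After a matched round, the top level is reported with probability at most $3p$, and the other levels are equally likely. In such a round,

$$\mathbb E[\zeta_t\mid\mathcal H_t]\ge(1-3p)\ln(32/e)-75p\ge2.$$

Among the first $T$ rounds, let $u_T$ count the unmatched rounds, and let $n_T$ count those with $\pi_t=1$. Summing (13) and applying the martingale strong law gives, almost surely,

$$27u_T+4n_T\ge2T-o(T).\tag{14}$$

Suppose that the defender secures $0.95$, and consider the event of no alarm, which has probability at least $1-\alpha$. Under the truthful meter, unmatched rounds earn zero, so $u_T\le0.05T+o(T)$ almost surely on this event. This is a property of the defender's history, so it also holds under the attack. Under the attack, every matched round with $\pi_t=1$ earns zero, so $n_T-u_T\le0.05T+o(T)$. The left side of (14) is then at most $1.75T+o(T)$, a contradiction. ■

## V. Conclusion

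For a known finite communicating plant with a complete meter, a defender needs neither a list of possible attacks nor a trusted observation. Rare audits that begin at a most informative class authenticate the signature under any controller. When the initial state is unknown, the signature determines exactly what reward can be secured. For almost every plant, an attacker must either trigger the alarm or leave the optimal long-run reward intact. The approach to this limit can be slow, because feedback amplifies small lies, and one unmetered bit can destroy the guarantee.

Our results concern long-run rates. The constants can be exponential in the number of states, and we have not tested AAS on a grid model. It remains open to determine the secure reward for general noisy or incomplete meters, and against attackers who also act physically on the plant.
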